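\documentclass[12pt]{article}
\usepackage[top=2.0cm, left=2.0cm, bottom=3.0cm, right=2.0cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\sloppy

\title{Choice of Nodes for Rational Interpolation \\ via the Hankel Determinant Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct analogues of the Fekete and Leja nodes for rational interpolation with free poles. Let $f$ be H\"older continuous with exponent $1/2$ on a plane compact set of unit diameter; this covers every finite table. We choose $2d$ nodes so as to maximize Jacobi's Hankel determinant multiplied by the square root of the Vandermonde determinant. These nodes carry an interpolant of degree $d$ whose uniform error, after deletion of some of its partial fractions, is $O(d^3)$ times the error of best rational approximation in the H\"older seminorm, provided the best uniform error is nonzero. On subsets of a line or a circle nothing has to be deleted, and the factor is $O(d^2)$. A greedy rule gives nested nodes with a similar estimate for the geometric mean of the errors; for a table of $N$ entries it costs $O(Nd)$ operations. For every nonrational function holomorphic near a continuum, we obtain multipoint Pad\'e approximants which, away from their poles, converge with the $d$th root rate of the best uniform rational approximants.

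\textbf{Keywords:} Rational interpolation, Hankel determinants and polynomials, Pfaffian, Fekete and Leja nodes, multipoint Pad\'e approximation, best rational approximation

\textbf{MSC 2020:} 41A20, 30E05, 30E10, 41A21, 65D05, 15A15.
\end{abstract}

\section{Introduction}

The aim of this paper is to find good nodes for rational interpolation, and its tool is the \textbf{Hankel determinant} by which the interpolation problem is classically solved. Take a set $I=\{x_1,\dots,x_{2d}\}$ of distinct complex nodes and the table
\begin{equation}
\begin{array}{c|c|c|c|c}
x & x_1 & x_2 & \ldots & x_{2d} \\ \hline
y & y_1 & y_2 & \ldots & y_{2d}
\end{array}
\label{table}
\end{equation}
of the values $y_j=f(x_j)$. Put $W(x)=\prod_{j}(x-x_j)$, $V(I)=\prod_{i<j}(x_j-x_i)$ and
\begin{equation}
\tau_k=\sum_{j=1}^{2d} y_j\frac{x_j^k}{W'(x_j)},\qquad
H_d(I)=\det\left[\tau_{i+k}\right]_{i,k=0}^{d-1} .
\label{tau}
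\end{equation}
Jacobi \cite{Jacobi} expressed the denominators of the rational interpolants of (\ref{table}) through the numbers $\tau_k$. Uteshev and Baravy \cite{UB} turned his formulas into a recursive algorithm. They also showed that $H_d(I)$ is, up to explicit factors, the resultant of the numerator and the denominator of an interpolant. In both works the nodes are given in advance. We ask how they should be chosen if the interpolant is to be close to $f$ on a whole set $K$.

For polynomials the answer is classical. One maximizes $|V(I)|$, either over all nodes at once (\textbf{Fekete nodes}) or one node at a time (\textbf{Leja nodes}), and for analytic functions this gives the rate of best approximation \cite{Leja,Walsh}. There is a parallel theory for rational functions with prescribed poles \cite{Bagby,Walsh}. For free poles, nodes giving the optimal rate are known for functions with a special structure of singularities, such as Markov functions and Cauchy integrals over symmetric contours \cite{GL,GR}; see the survey \cite{Rakhmanov}, and \cite{BSY} for recent results on optimal approximants. For real functions on a segment, and for $H^2$-approximation in a disc \cite{Levin}, the best approximants are themselves interpolants, but their nodes emerge only from the solution of the extremal problem. In computational practice the nodes are chosen greedily, as in the AAA algorithm \cite{AAA,NT} or in adaptive Thiele interpolation \cite{Celis}. We know of no published proof that these rules compete with best approximation for a general function. The convex dual method of \cite{Zhang} finds the best approximant of a table under an additional optimality condition.

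We show that for free poles the role of $|V(I)|$ passes to the quantity
\begin{equation}
\Psi(I)=|H_d(I)|\cdot |V(I)|^{1/2},\qquad \Psi(\varnothing)=1 .
\label{Psi}
\end{equation}
Throughout the paper $K\subset\mathbb C$ is a compact set, finite or infinite, scaled to have diameter $1$, and the function $f:K\to\mathbb C$ has a finite seminorm
$$
\|f\|_{1/2}=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^{1/2}} .
$$
Let $\|\cdot\|$ be the uniform norm on $K$, and let $\mathcal R_d$ be the set of fractions $p/q$ with $\deg p\le d$, $\deg q\le d$. The errors of best approximation are
$$
\rho_d=\inf \|f-r\|,\qquad \widehat\rho_d=\inf\|f-r\|_{1/2},
$$
where $r\in\mathcal R_d$ has no poles on $K$. Since a constant may be added to $r$, one has $\rho_d\le\widehat\rho_d$. If $K$ is finite and $\sigma$ is the least distance between its points, then
\begin{equation}
\widehat\rho_d\le 2\sigma^{-1/2}\rho_d .
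\label{sep}
\end{equation}

In Section \ref{SHankel} we give two representations for $\Psi$. The first expresses its growth under the addition of two nodes through the residuals of interpolation. The second, due to Okada \cite{Okada}, identifies $\Psi^2$ with a Pfaffian. In Section \ref{SError} we deduce from the first that slow growth of $\Psi$ forces a good interpolant to exist. In Section \ref{SNodes} we deduce from the second that good approximants force slow growth of $\Psi$. For $d\ge1$ and $\rho_d>0$ the outcome is as follows.
\begin{itemize}
\item If $I$ maximizes $\Psi$ up to a factor $2$, then some $r\in\mathcal R_d$ interpolates $f$ on $I$ and, after deletion of some of its partial fractions, has uniform error $O(d^3)\widehat\rho_d$. If $K$ lies on a line or a circle, some interpolant on $I$ has uniform error $O(d^2)\widehat\rho_d$ with no deletion. The constants are absolute.
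\item If the nodes are added greedily, two at a time, estimates of the same kind hold for the geometric mean of the errors over the degrees $0,\dots,d-1$. For a table of $N$ entries the procedure takes $O(Nd)$ operations.
\end{itemize}

In Section \ref{SAnalytic} we take $K$ to be a finite union of continua and $f$ to be holomorphic near $K$, with no assumption on its singularities. Then $\widehat\rho_d^{\,1/d}-\rho_d^{1/d}\to0$, and the maximizing nodes give the $d$th root rate of best \emph{uniform} approximation, away from the poles of the interpolant or after the deletion. The greedy nodes do so along a set of degrees of density one, provided $\liminf\rho_d^{1/d}>0$. If $K$ is connected, the interpolant can be made to satisfy $2d+1$ conditions, so that it is a diagonal \textbf{multipoint Pad\'e approximant}.

\medskip
\textbf{Remark 1.1.} A fraction from $\mathcal R_d$ has $2d+1$ parameters, while $I$ imposes $2d$ conditions. The remaining parameter is used to control the poles. For disconnected $K$ it cannot in general be spent on one more node (Example \ref{ExSign}).

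\section{The Hankel Determinants and Pfaffians}\label{SHankel}

The \textbf{Hankel polynomial} $\mathcal H_k(x)$ is obtained from the determinant $\det[\tau_{i+j}]_{i,j=0}^{k}$ by replacing its last row with $(1,x,\dots,x^k)$. We use the Euler--Lagrange equalities
\begin{equation}
\sum_{j=1}^{2d}\frac{x_j^k}{W'(x_j)}=
\begin{cases}0 & \text{if } 0\le k\le 2d-2,\\ 1 & \text{if } k=2d-1.\end{cases}
\label{EL}
\end{equation}
Let $D(I)$ be the determinant of order $2d$ whose $j$th row is
$$
(1,\,x_j,\dots,x_j^{d-1},\;y_j,\,y_jx_j,\dots,y_jx_j^{d-1}) .
$$
Multiply its matrix from the left by $[x_j^i/W'(x_j)]$, $0\le i\le 2d-1$, a matrix with determinant $\pm1/V(I)$. By (\ref{EL}), the upper left $d\times d$ block of the product vanishes, and the lower left block has determinant $\pm1$. The upper right block is $[\tau_{i+k}]$. Thus
\begin{equation}
D(I)=\pm V(I)H_d(I),\qquad \Psi(I)=|D(I)|\cdot|V(I)|^{-1/2}.
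\label{DVH}
\end{equation}

Consider the linearized interpolation problem
\begin{equation}
p(x_j)=y_jq(x_j)\quad (j=1,\dots,2d),\qquad \deg p\le d,\ \deg q\le d .
\label{lin}
\end{equation}
Two solutions $(p_1,q_1)$, $(p_2,q_2)$ will be called a \textbf{normalized basis} if
\begin{equation}
p_1q_2-p_2q_1\equiv W .
\label{det}
\end{equation}
With such a basis we associate the residuals
$$
e_k=p_k-fq_k,\qquad e=(e_1,e_2),\qquad v(x)=\frac{e(x)}{|W(x)|^{1/2}}\quad (x\in K\setminus I).
$$
For vectors of $\mathbb C^2$ we write $u\wedge v=u_1v_2-u_2v_1$, and $|u|$ is the Euclidean norm.

\begin{theorem}\label{ThBasis}
Let $\Psi(I)>0$. Then the solutions of (\ref{lin}) form a two-dimensional space, and this space has a normalized basis. For $d\ge1$ one may take
\begin{equation}
q_1=\mathcal H_{d-1}/H_d(I),\qquad q_2=\mathcal H_d/H_d(I).
\label{qH}
\end{equation}
For every normalized basis, $q_1$ and $q_2$ have no common zeros, the larger of their degrees is $d$, and
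\begin{equation}
\frac{\Psi(I\cup\{x,x'\})}{\Psi(I)}=\frac{|v(x)\wedge v(x')|}{|x-x'|^{1/2}}
\qquad\text{for distinct } x,x'\in K\setminus I .
\label{ratio}
\end{equation}
\end{theorem}

\textbf{Proof.} Since $D(I)\ne0$, a solution of (\ref{lin}) is determined by the coefficients of $x^d$ in $p$ and $q$, and these are arbitrary. Let $(p_1,q_1)$ and $(p_2,q_2)$ correspond to the coefficients $(1,0)$ and $(0,1)$. Then $p_1q_2-p_2q_1$ is monic of degree $2d$ and vanishes on $I$, so (\ref{det}) holds. By (\ref{EL}), for $0\le i\le d-1$ the sum $\sum_j y_jq_k(x_j)x_j^i/W'(x_j)$ equals $1$ if $(k,i)=(1,d-1)$ and $0$ otherwise. Cramer's rule gives (\ref{qH}).

By (\ref{det}), a common zero of $q_1,q_2$ is a node. By (\ref{lin}) it is also a zero of $p_1,p_2$, and hence a double zero of $W$, which is impossible.

Up to sign, $D(I\cup\{x,x'\})$ is the determinant, in the monomial basis, of the map sending $(p,q)$ to the values of $p-fq$ on $I\cup\{x,x'\}$. Replace the basis vectors $(x^d,0)$ and $(0,x^d)$ with $(p_1,q_1)$ and $(p_2,q_2)$. This change has determinant $1$ and makes the matrix block triangular. Therefore
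$$
D(I\cup\{x,x'\})=\pm D(I)\; e(x)\wedge e(x') .
$$
Together with (\ref{DVH}) and $V(I\cup\{x,x'\})=\pm V(I)W(x)W(x')(x-x')$, this yields (\ref{ratio}). Any other normalized basis results from a linear change with determinant $1$, which preserves all the properties claimed. \qed

For a finite set $J\subset K$ introduce the skew-symmetric matrix
$$
\mathbf M_J=\left[\frac{(f(x)-f(x'))^2}{x-x'}\right]_{x,x'\in J}
$$
with zeros on the diagonal. The next example and identity do not depend on the scale of the nodes.

\begin{example}
Compare $\Psi(I)^2$ with the Pfaffian of $\mathbf M_I$ for the table
$$
\begin{array}{c|c|c|c|c} x&-1&0&1&2\\ \hline y&1&0&1&2\end{array}
$$
\end{example}

\textbf{Solution.} Here $\tau_0=-1/3$, $\tau_1=1/3$, $\tau_2=2/3$, so $H_2(I)=-1/3$. As $V(I)=12$, we get $\Psi(I)^2=4/3$. On the other hand,
$$
\Pf\mathbf M_I=(-1)(-1)-0\cdot(-2)+(-1/3)(-1)=4/3 .
$$
\qed

This coincidence is a case of Okada's identity \cite{Okada}. We prove it through a rank estimate that will be needed again.

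\begin{lemma}\label{LRank}
Let $r\in\mathcal R_k$ have no poles on a finite set $J$, and let $b$ be any function on $J$. Then the matrix
$$
\left[\frac{(r(x)-r(x'))(b(x)-b(x'))}{x-x'}\right]_{x,x'\in J}
$$
with zeros on the diagonal has rank at most $2k$.
\end{lemma}

\textbf{Proof.} Write $r=p/q$ in lowest terms. The polynomial $(p(x)q(x')-p(x')q(x))/(x-x')$ has degree less than $k$ in each variable. Hence the matrix $\Lambda=[(r(x)-r(x'))/(x-x')]$, with the values of $r'$ on the diagonal, has rank at most $k$. The matrix in question is $B\Lambda-\Lambda B$, where $B=\operatorname{diag}(b(x))$. \qed

\begin{theorem}[Okada]\label{ThOkada}
One has $\Psi(I)^2=|\Pf\mathbf M_I|$.
\end{theorem}

\textbf{Proof.} Fix the nodes, and write $D(a)$ for $D(I)$ computed with the values $a=(a_1,\dots,a_{2d})$ in place of $y$. This is a nonzero form of degree $d$. It has degree at most one in each $a_j$ and is therefore squarefree. Put
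$$
F(a,b)=\Pf\left[\frac{(a_i-a_j)(b_i-b_j)}{x_i-x_j}\right] .
$$
If $D(a)=0$, there are polynomials $p$ and $q\not\equiv0$ of degrees less than $d$ with $p(x_j)=a_jq(x_j)$ for all $j$. Choose a polynomial $L$ of degree less than $d$ with $L(x_j)=a_j$ at those nodes where $q$ vanishes. As $\varepsilon\to0$, the values of $(p+\varepsilon L)/(q+\varepsilon)\in\mathcal R_{d-1}$ on $I$ tend to $a$. Lemma \ref{LRank} gives $F(a,b)=0$.

Thus $D(a)$ divides $F$, and so does $D(b)$. Comparison of degrees shows that $F=c\,D(a)D(b)$ with a constant $c$. Split $I$ into two sets $I',I''$ of $d$ nodes, and let $a=b$ be the indicator of $I'$. Then $D(a)=\pm V(I')V(I'')$, while $F$ is, up to sign, Cauchy's determinant
$$
\frac{V(I')V(I'')}{\prod_{x\in I',\,x'\in I''}(x-x')} .
$$
Hence $c=\pm1/V(I)$, and it remains to apply (\ref{DVH}). \qed

\begin{theorem}\label{ThSing}
Let $J\subset K$ consist of $n$ points, and let $s_1\ge s_2\ge\dots$ be the singular values of $\mathbf M_J$. Then
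$$
s_{2k+1}\le (n-1)\,\widehat\rho_k^{\,2}\qquad\text{for } 2k+1\le n .
$$
\end{theorem}

\textbf{Proof.} Let $f=r+g$, where $r\in\mathcal R_k$ has no poles on $K$. With $\Delta f=f(x)-f(x')$, one has
$$
(\Delta f)^2=\Delta r\cdot\Delta(r+2g)+(\Delta g)^2 .
$$
Accordingly, $\mathbf M_J$ is a sum of two matrices. The first has rank at most $2k$ by Lemma \ref{LRank}. The second has zero diagonal and entries bounded by $\|g\|_{1/2}^2$, so its spectral norm is at most $(n-1)\|g\|_{1/2}^2$. \qed

\section{Rational Interpolation: Error Estimate}\label{SError}

\textbf{Problem 1}. Given a set $I\subset K$ of $2d$ nodes with $\Psi(I)>0$, select among the solutions of (\ref{lin}) a fraction that is close to $f$ on $K$.

The error will be measured by the number
\begin{equation}
\theta(I)=\sup_{x,x'\in K\setminus I}|v(x)\wedge v(x')| ,
\label{theta}
\end{equation}
where an empty supremum is zero. By (\ref{ratio}) it does not depend on the normalized basis. It is finite: the vector $e$ is H\"older continuous with exponent $1/2$ and vanishes on $I$, so $v$ is bounded.

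We use the chordal metric on the Riemann sphere,
$$
\chi(\zeta,w)=\frac{|\zeta-w|}{\sqrt{1+|\zeta|^2}\sqrt{1+|w|^2}} .
$$
A disc of radius $\eta\le1$ in this metric occupies the fraction $\eta^2$ of the area of the sphere. For a normalized basis put
$$
r_\zeta=\frac{p_1-\zeta p_2}{q_1-\zeta q_2},\qquad r_\infty=\frac{p_2}{q_2},\qquad \Phi=\frac{q_1}{q_2}.
$$
By Theorem \ref{ThBasis}, the rational map $\Phi$ has degree $d$. If $\zeta\notin\Phi(I)$, then $r_\zeta$ interpolates $f$ at every node of $I$.

\begin{theorem}\label{ThError}
Let $\Psi(I)>0$, and let $\theta$ be a positive number with $\theta\ge\theta(I)$. There is a normalized basis for which
\begin{equation}
|e(x)|^2\le4\theta\,|W(x)|\qquad\text{for all } x\in K .
\label{small}
\end{equation}
If $\theta(I)>0$, it can be chosen so that $e_1(a)=0\ne e_2(a)$ and $e_2(b)=0\ne e_1(b)$ for some $a,b\in K\setminus I$. Every normalized basis with the property (\ref{small}) satisfies
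\begin{equation}
|W(x)|\le4\theta\left(|q_1(x)|^2+|q_2(x)|^2\right)
\label{Wq}
\end{equation}
and
\begin{equation}
|f(x)-r_\zeta(x)|\le\frac{4\theta}{\chi(\zeta,\Phi(x))}
\label{main}
\end{equation}
for all $x\in K$ and all $\zeta\ne\Phi(x)$.
\end{theorem}

\textbf{Proof.} Start with any normalized basis. If $\theta(I)>0$, choose $a,b\in K\setminus I$ such that $\omega=v(a)\wedge v(b)$ satisfies $|\omega|\ge\theta(I)/2$. Make the change of basis under which the residuals become
\begin{equation}
\omega^{-1/2}\,e(x)\wedge v(a),\qquad \omega^{-1/2}\,e(x)\wedge v(b).
\label{change}
\end{equation}
Its determinant is $1$. The squared modulus of each new residual is at most $\theta(I)^2|W(x)|/|\omega|\le2\theta|W(x)|$. This gives (\ref{small}), and the assertion on $a,b$ is clear from (\ref{change}).

If $\theta(I)=0$, all the vectors $v(x)$ lie on one complex line, and we may arrange that $e_1\equiv0$ on $K$. Divide the first pair of the basis by a small number and multiply the second by it. Since $v$ is bounded, (\ref{small}) follows again.

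Put $q=(q_1,q_2)$. By (\ref{det}) we have $e\wedge q=W$. Thus
$$
|W|\le|e|\,|q|\le2\sqrt{\theta|W|}\;|q| ,
$$
which is (\ref{Wq}). Substitution of (\ref{Wq}) into (\ref{small}) gives $|e|\le4\theta|q|$. Finally,
$$
|f-r_\zeta|=\frac{|e_1-\zeta e_2|}{|q_1-\zeta q_2|}
\le\frac{|e|\sqrt{1+|\zeta|^2}}{|q_1-\zeta q_2|}=\frac{|e|}{|q|\,\chi(\zeta,\Phi)} ,
$$
and the case $\zeta=\infty$ follows by continuity. \qed

In the rest of this section the basis satisfies (\ref{small}). If $\Phi(K)$ is a thin set, the parameter $\zeta$ can be kept away from it.

\begin{cor}\label{CorThin}
\begin{itemize}
\item[(a)] If $K$ consists of $N$ points and $\zeta$ is uniformly distributed on the sphere, then with probability at least $3/4$ the fraction $r_\zeta$ interpolates $f$ on $I$ and $\|f-r_\zeta\|\le8\sqrt N\,\theta$.
\item[(b)] If $K$ lies on a line or a circle and $d\ge1$, then some $r_\zeta$ interpolates $f$ on $I$ and satisfies $\|f-r_\zeta\|\le64\,d\,\theta$.
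\end{itemize}
\end{cor}

\textbf{Proof.} (a) The discs of radius $1/(2\sqrt N)$ about the points of $\Phi(K)$ occupy at most a quarter of the sphere.

(b) By Theorem \ref{ThSpijker} of the Appendix, $\Phi(K)$ lies on a curve of $\chi$-length at most $\pi d$. For $\eta=1/(16d)$, the $\eta$-neighborhood of this curve is covered by at most $\pi d/\eta+1$ discs of radius $2\eta$. They occupy at most the fraction $4\pi d\eta+4\eta^2<1$ of the sphere. Take $\zeta$ outside them. \qed

For a general $K$ the set $\Phi(K)$ may be the whole sphere, and then $r_\zeta$ has poles on $K$. We show that these \emph{spurious poles} do only local damage and may be deleted. Estimates for the separation of principal parts of a meromorphic function go back to Gonchar and Grigoryan \cite{GG}; here we argue directly from Koebe's theorem.

Let $d\ge1$. Let $Y$ consist of the critical values of $\Phi$, the set $\Phi(I)$ and the point $\Phi(\infty)$. It has at most $(2d-2)+2d+1=4d-1$ elements. Call $\zeta$ \textbf{admissible} if $\chi(\zeta,y)\ge1/(8d)$ for all $y\in Y$.

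\begin{lemma}\label{LAdm}
Every connected subset of the sphere containing $0$ and $\infty$ contains infinitely many admissible points.
\end{lemma}

\textbf{Proof.} On this subset the function $\chi(\zeta,0)$ takes all values in $[0,1]$. At a point which is not admissible, its value is within $1/(8d)$ of $\chi(y,0)$ for some $y\in Y$. Such values fill a set of length at most $(4d-1)/(4d)<1$. \qed

From now on $C=10^5$. For a fraction $r$, let $\delta_r(x)$ be the smaller of $1$ and the distance from $x$ to the poles of $r$.

\begin{theorem}\label{ThPoles}
Let $d\ge1$, let $\zeta$ be admissible, and put $r=r_\zeta$. Then $r$ interpolates $f$ on $I$, has $d$ simple finite poles, and
\begin{equation}
|f(x)-r(x)|\le\frac{C\,d\,\theta}{\delta_r(x)}\qquad\text{for } x\in K \text{ other than the poles.}
\label{local}
\end{equation}
Deletion of some terms from the partial fraction expansion of $r$ gives a fraction $\widetilde r\in\mathcal R_d$ with no poles on $K$ such that
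\begin{equation}
\|f-\widetilde r\|\le C\,d^2\,\theta .
\label{clean}
\end{equation}
\end{theorem}

\textbf{Proof.} A unitary change of basis with determinant $1$ preserves (\ref{det}) and (\ref{small}), and acts on $\Phi$ and $\zeta$ by the same rotation of the sphere. So we may assume that $\zeta=\infty$ and $r=p_2/q_2$. Admissibility then gives $|y|<\mu$ for all $y\in Y$, where $\mu=8d$.

Consequently, the set $\{|\Phi|>\mu\}$ contains neither a node nor the point $\infty$. It has $d$ components, each mapped by $1/\Phi$ conformally onto the disc $|w|<1/\mu$. Each component contains one simple zero $a$ of $q_2$. As $W(a)\ne0$, this is a pole of $r$ by (\ref{det}). Let $\varphi_a$ be the inverse map, and put
$$
\ell_a=|\varphi_a'(0)|,\qquad U_a(t)=\varphi_a(\{|w|<1/t\})\quad (t\ge\mu).
$$
The residue of $\Phi$ at $a$ is $\varphi_a'(0)$. By Theorem \ref{ThKoebe},
\begin{align}
|z-a|&\ge\ell_a/(4t) &&\text{if } z\notin U_a(t),\ t\ge\mu, \label{K1}\\
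|z-a|&<4\ell_a/t &&\text{if } z\in U_a(t),\ t\ge2\mu. \label{K2}
\end{align}

We first prove (\ref{local}). Let $x\in K$ and $t=32\mu/\delta_r(x)$. Suppose that $|\Phi(x)|>t$, so that $x\in U_a(t)$ for some $a$. The node $x_1$ lies outside $U_a(\mu)$, and $|x_1-x|\le1$. Hence
$$
\frac{\ell_a}{4\mu}\le|x_1-a|\le1+\frac{4\ell_a}{t}\le1+\frac{\ell_a}{8\mu},
$$
that is, $\ell_a\le8\mu$. Now (\ref{K2}) gives $|x-a|<\delta_r(x)$, a contradiction. Therefore $|\Phi(x)|\le t$, and (\ref{main}) yields $|f(x)-r(x)|\le4\theta(1+t)$. This implies (\ref{local}).

To prove (\ref{clean}), put $T=128\,d\mu$ and let $A$ be the set of poles $a$ for which $U_a(T)$ meets $K$. Let $\pi_a$ be the principal part of $r$ at $a$, and put
$$
\widetilde r=r-\sum_{a\in A}\pi_a .
$$
This fraction has no poles on $K$. By (\ref{det}),
\begin{equation}
r=r_0-h\Phi,\qquad\text{where } r_0=p_1/q_1,\quad h=W/q_1^2 .
\label{rh}
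\end{equation}

Fix $a\in A$. The function $h$ has at most $4d$ finite zeros and poles, counted with multiplicity. None lies in $U_a(\mu)$, so by (\ref{K1}) they are at distance at least $s=\ell_a/(4\mu)$ from $a$. By (\ref{K2}), the closure of $U_a(T)$ lies in the disc $|z-a|\le s/(8d)$. In this disc $|h'/h|\le32d/(7s)$, so any two values of $|h|$ differ by a factor of at most $e^{8/7}<3.2$. At a point of $K\cap U_a(T)$ one has $|h|\le4\theta(1+T^{-2})$ by (\ref{Wq}). Thus $|h|\le13\,\theta$ on the closure of $U_a(T)$. By (\ref{rh}), the residue of $r$ at $a$ has modulus at most $13\,\theta\ell_a$, and (\ref{K1}) gives
\begin{equation}
|\pi_a(z)|\le52\,\theta\,t\qquad\text{for } z\notin U_a(t),\ t\ge\mu .
\label{pi}
\end{equation}

Let $x\in K$. It belongs to at most one of the sets $U_a(\mu)$. By (\ref{pi}), the terms $\pi_b(x)$ for the other poles $b\in A$ have total modulus at most $52\,\theta\mu d$.

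If $|\Phi(x)|\le T$, then $|f(x)-r(x)|\le4\theta(1+T)$ by (\ref{main}), and the one remaining term, if present, is bounded by $52\,\theta T$.

If $|\Phi(x)|>T$, then $x\in U_a(T)$ with $a\in A$, and
$$
f-r+\pi_a=(f-r_0)+(h\Phi+\pi_a).
$$
By (\ref{main}), the first summand at $x$ is at most $5\theta$ in modulus. The second is holomorphic on the closure of $U_a(T)$ and is bounded by $13\,\theta T+52\,\theta T$ on its boundary, hence also at $x$.

In both cases $|f(x)-\widetilde r(x)|\le(65T+5+52\mu d)\,\theta\le Cd^2\theta$. \qed

\begin{cor}\label{CorLower}
If $I\subset K$ consists of $2d\ge2$ nodes and $\Psi(I)>0$, then $\rho_d\le Cd^2\,\theta(I)$. Also $\rho_0\le\theta(\varnothing)$.
\end{cor}

\textbf{Proof.} The first inequality follows from Lemma \ref{LAdm} and (\ref{clean}), applied to every $\theta>\theta(I)$. For the second, note that $\theta(\varnothing)=\sup|f(x)-f(x')|$. \qed

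\section{Rational Interpolation: Choice of Nodes}\label{SNodes}

\textbf{Problem 2}. Find $2d$ nodes in $K$ for which $\theta(I)$ is comparable with the error of best approximation of degree $d$.

We give two solutions. A set $I\subset K$ of $2d$ nodes is a \textbf{Fekete set} for $f$ if $\Psi(I)>0$ and no replacement of one or two of its nodes by other points of $K$ makes $\Psi$ more than twice as large.

The \textbf{Leja sets} $I_0\subset I_1\subset\dots$ for $f$ are defined recursively. Put $I_0=\varnothing$. As long as $\theta(I_k)>0$, put $I_{k+1}=I_k\cup\{a,b\}$, where $a,b\in K\setminus I_k$ satisfy
\begin{equation}
|v(a)\wedge v(b)|\ge\theta(I_k)/2
\label{greedy}
\end{equation}
and $v$ is constructed for $I_k$.

The next two proofs adapt known devices to the matrix $\mathbf M_J$. The first compares products of greedy errors with products of optimal ones, as in the theory of reduced bases \cite{DPW}. The second is the maximal volume argument of Goreinov and Tyrtyshnikov \cite{GT}.

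\begin{theorem}\label{ThLeja}
Let $d\ge1$. Every set $I\subset K$ of $2d$ nodes satisfies
\begin{equation}
\Psi(I)\le(2d)^{d/2}\prod_{k=0}^{d-1}\widehat\rho_k .
\label{upper}
\end{equation}
If $\rho_{d-1}>0$, then the Leja sets $I_0,\dots,I_d$ exist, $\Psi$ is positive on each of them, and
\begin{equation}
\left(\prod_{k=0}^{d-1}\theta(I_k)\right)^{1/d}\le\sqrt{8d}\,\left(\prod_{k=0}^{d-1}\widehat\rho_k\right)^{1/d}.
\label{Leja}
\end{equation}
\end{theorem}

\textbf{Proof.} By Theorem \ref{ThOkada}, $\Psi(I)^4=|\det\mathbf M_I|=s_1s_2\cdots s_{2d}$. By Theorem \ref{ThSing}, $s_{2k+2}\le s_{2k+1}\le2d\,\widehat\rho_k^{\,2}$. This proves (\ref{upper}).

Let $k<d$ and $\Psi(I_k)>0$. Since $\rho_k>0$, Corollary \ref{CorLower} gives $\theta(I_k)>0$, so $I_{k+1}$ exists. From (\ref{ratio}), (\ref{greedy}) and $|a-b|\le1$ we get
\begin{equation}
\Psi(I_{k+1})\ge\tfrac12\,\theta(I_k)\,\Psi(I_k)>0 .
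\label{growth}
\end{equation}
Multiply these inequalities and apply (\ref{upper}) to $I_d$. \qed

Denote by $\Psi_d$ the supremum of $\Psi(I)$ over the sets $I\subset K$ of $2d$ nodes.

\begin{theorem}\label{ThFekete}
Let $d\ge1$ and $\rho_d>0$. Then Fekete sets of $2d$ nodes exist, and each of them satisfies
\begin{equation}
\theta(I)\le(4d+2)\,\widehat\rho_d .
\label{Fekete}
\end{equation}
Moreover,
\begin{equation}
\frac{\rho_d}{Cd^2}\le\frac{\Psi_{d+1}}{\Psi_d}\le(2d+1)\,\widehat\rho_d .
\label{Hadamard}
\end{equation}
\end{theorem}

\textbf{Proof.} By Theorem \ref{ThLeja}, $0<\Psi_d<\infty$. Every set with $\Psi(I)\ge\Psi_d/2$ is a Fekete set.

Let $J\subset K$ consist of $2d+2$ nodes, with $\Psi(J)>0$. Let $m(J)$ be the largest value of $\Psi$ on its subsets of $2d$ nodes. The inverse of $\mathbf M_J$ has zero diagonal. Its other entries are, up to sign, the Pfaffians of the principal submatrices of order $2d$ divided by $\Pf\mathbf M_J$. By Theorem \ref{ThOkada}, the spectral norm of the inverse is therefore at most $(2d+1)\,m(J)^2/\Psi(J)^2$. By Theorem \ref{ThSing}, the least singular value of $\mathbf M_J$ is at most $(2d+1)\widehat\rho_d^{\,2}$. The product of these two bounds must be at least $1$, whence
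\begin{equation}
\Psi(J)\le(2d+1)\,\widehat\rho_d\;m(J).
\label{step}
\end{equation}
This is trivially true when $\Psi(J)=0$ as well.

If $I$ is a Fekete set and $J=I\cup\{x,x'\}$, then $m(J)\le2\Psi(I)$. So (\ref{step}) and (\ref{ratio}) give (\ref{Fekete}). For any $J$ we have $m(J)\le\Psi_d$, which gives the right inequality in (\ref{Hadamard}). For the left one, take any $I$ with $\Psi(I)>0$. By (\ref{ratio}) and Corollary \ref{CorLower},
$$
\Psi_{d+1}\ge\theta(I)\Psi(I)\ge\rho_d\Psi(I)/(Cd^2).
$$
\qed

Combining (\ref{Fekete}) with Theorem \ref{ThPoles} and Corollary \ref{CorThin}, we obtain the first result announced in the Introduction.

\begin{cor}
Let $d\ge1$, $\rho_d>0$, and let $I$ be a Fekete set of $2d$ nodes. There is a fraction $r\in\mathcal R_d$ interpolating $f$ on $I$ such that
$$
|f(x)-r(x)|\le\frac{6\,Cd^2\,\widehat\rho_d}{\delta_r(x)}\quad (x\in K),\qquad
\|f-\widetilde r\|\le6\,Cd^3\,\widehat\rho_d ,
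$$
where $\widetilde r$ is obtained by deleting some partial fractions of $r$. If $K$ lies on a line or a circle, there is also an interpolant on $I$ from $\mathcal R_d$ whose uniform error is at most $384\,d^2\,\widehat\rho_d$.
\end{cor}

For a finite table, the Leja sets can be found without evaluating any large determinant. The recursion below is of the kind commonly used to update bases of interpolants \cite{BL}; what matters is the rule for choosing the nodes.

\medskip
\textbf{Algorithm.} Start with $I=\varnothing$, $W=1$, $(p_1,q_1)=(1,0)$, $(p_2,q_2)=(0,1)$, and repeat the following steps.
\begin{enumerate}
\item Choose $a\in K\setminus I$ maximizing $|v(a)|$. Then choose $b\in K\setminus I$ maximizing $|v(a)\wedge v(b)|$.
\item Change the basis according to (\ref{change}).
\item Draw $\zeta$ uniformly from the sphere until its chordal distance to $\Phi(K)$ is at least $1/(2\sqrt N)$. Output $r_\zeta$.
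\item Multiply $(p_1,q_1)$ by $x-b$, $(p_2,q_2)$ by $x-a$, and $W$ by $(x-a)(x-b)$. Add $a$ and $b$ to $I$.
\end{enumerate}

\begin{theorem}\label{ThAlg}
Let $K$ consist of $N$ points with least distance $\sigma$, let $d\ge1$, and let $\rho_{d-1}>0$. In $d$ rounds the algorithm constructs Leja sets $I_k$ and fractions $r^{(k)}\in\mathcal R_k$ interpolating $f$ on $I_k$, $k=0,\dots,d-1$, such that
$$
\left(\prod_{k=0}^{d-1}\frac{\|f-r^{(k)}\|}{\rho_k}\right)^{1/d}\le32\sqrt{\frac{2dN}{\sigma}} .
$$
The expected number of arithmetic operations, square roots, comparisons and random draws is $O(Nd)$.
\end{theorem}

\textbf{Proof.} For any $x,x'\in K\setminus I$,
$$
\bigl(v(x)\wedge v(x')\bigr)\,v(a)=\bigl(v(a)\wedge v(x')\bigr)\,v(x)-\bigl(v(a)\wedge v(x)\bigr)\,v(x') .
$$
Taking norms shows that the pair chosen in Step 1 satisfies (\ref{greedy}). After Step 2, (\ref{small}) holds with $\theta=\theta(I_k)$, and $e_1(a)=e_2(b)=0$. So Step 4 produces a normalized basis for $I_{k+1}$. By (\ref{main}), $\|f-r^{(k)}\|\le8\sqrt N\,\theta(I_k)$, and the estimate follows from (\ref{Leja}) and (\ref{sep}).

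Store the coefficients of the polynomials and their values on $K$. Steps 1, 2, 4 and each draw in Step 3 then take $O(N)$ operations. A draw succeeds with probability at least $3/4$. \qed

\textbf{Remark 4.1.} Each factor of the last product is at least $1$. Hence for at least half of the degrees the error exceeds the best one by a factor of at most $2048\,dN/\sigma$. To get a guarantee for one prescribed degree $d$, start from the Leja set $I_d$ and exchange one or two nodes whenever this more than doubles $\Psi$. By (\ref{upper}), (\ref{growth}), (\ref{sep}) and Corollary \ref{CorLower}, a Fekete set is reached after $O(d\log(2d/\sigma))$ exchanges.

\section{Interpolation of Analytic Functions}\label{SAnalytic}

\textbf{Problem 3}. For a function holomorphic in a neighborhood of $K$, find interpolants that converge at the $d$th root rate of the best uniform rational approximants.

In this section $K$ is a union of finitely many \textbf{continua}, i.e.\ compact connected sets with more than one point. We first show that the passage to the H\"older seminorm does not affect the rate.

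\begin{theorem}\label{ThRate}
Let $K$ be a finite union of continua, and let $f$ be holomorphic in a neighborhood of $K$. For all $\varepsilon>0$ and $A>0$ one has, for sufficiently large $d$,
$$
\widehat\rho_d\le \exp(\varepsilon d)\,\max\{\rho_d,\exp(-Ad)\} .
$$
In particular, $\widehat\rho_d^{\,1/d}-\rho_d^{1/d}\to0$.
\end{theorem}

\textbf{Proof.} Put $K_t=\{z:\dist(z,K)\le t\}$. Choose $t_0>0$ such that each of the continua has diameter at least $2t_0$ and $f$ is holomorphic near $K_{3t_0}$. We shall take a good approximant and remove its poles from a neighborhood of $K$ that does not shrink with $d$.

\emph{Step 1: two estimates for Green's function.} Let $G(z,a)$ be Green's function of the complement of $K$ in the sphere, set equal to zero when $z$ and $a$ lie in different components. Let $z,a$ be finite, and let $x$ be a point of $K$ nearest to $z$. In a continuum containing $x$ choose $x'$ with $|x-x'|\ge t_0$. Apply (\ref{green}) from the Appendix to the image of this continuum under the map $w\mapsto1/(w-a)$. Since Green's function increases with the domain, we get
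$$
2\cosh G(z,a)-2\le\frac{4\,|z-x|\,|x'-a|}{|z-a|\,|x-x'|} .
$$
If $z,a\in K_{t_0}$, then $|z-x|\le|x-x'|$, $|x'-a|\le2$ and $|z-a|\le2$. Therefore
\begin{equation}
\exp G(z,a)\le12/|z-a|\qquad\text{for } z,a\in K_{t_0}\setminus K .
\label{G1}
\end{equation}
Now let $0<t\le t_0$, $0<\eta\le1/2$, $\dist(z,K)\le\eta t$ and $\dist(a,K)\ge t$. Then $|z-a|\ge|x-a|/2$, so
$$
G(z,a)^2\le 2\cosh G(z,a)-2\le8\,|z-x|\left(\frac1{|x-a|}+\frac1{|x-x'|}\right)\le16\,\eta .
$$
Thus
\begin{equation}
G(z,a)\le4\sqrt\eta ,
\label{G2}
\end{equation}
and by symmetry this also holds with the roles of $z$ and $a$ interchanged.

\emph{Step 2: reduction to rational functions.} Represent $f$ on $K_{3t_0}$ by Cauchy's integral over a cycle lying outside $K_{3t_0}$. Cut the cycle into finitely many arcs of diameter at most $t_0$, and choose a point $b$ on each. On that arc expand $1/(w-z)$ in powers of $(w-b)/(z-b)$, a ratio of modulus at most $1/2$ for $z\in K_{t_0}$. Keep $\lceil2Ad\rceil$ terms. For large $d$ we obtain a rational function $F$ with
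$$
|f-F|\le\exp(-Ad)\quad\text{on } K_{t_0}.
$$
It vanishes at infinity and has at most $Bd$ poles, all outside $K_{3t_0}$. Here $B$ does not depend on $d$, and poles are counted with multiplicity.

Put $\beta=\max\{\rho_d,\exp(-Ad)\}$, and choose $r\in\mathcal R_d$ with $\|f-r\|<2\beta$. After a small perturbation of its denominator, $r$ is finite at infinity. The function $g=F-r$ satisfies $\|g\|\le3\beta$. The maximum principle gives
\begin{equation}
\log|g(z)|\le\log(3\beta)+\sum_aG(z,a)\qquad (z\notin K),
\label{maxp}
\end{equation}
where $a$ runs over the at most $(B+1)d$ poles of $g$.

\emph{Step 3: a zone with few poles.} Fix $\eta\in(0,1/2]$ with $4\sqrt\eta\,(B+1)\le\varepsilon/3$, and put $t_i=t_0\eta^i$. There is a constant $c$, depending only on $\eta$ and $t_0$, such that $\log(24/t_{3j+3})\le cj$ for all $j\ge1$. Fix $n$ so large that $\lambda=1+1/2+\dots+1/n$ satisfies $c/\lambda\le\varepsilon/3$. The zones
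$$
Z_j=\{z:\ t_{3j+3}<\dist(z,K)<t_{3j}\},\qquad j=1,\dots,n,
$$
are disjoint. So for some $j$ the number $k$ of poles of $r$ in $Z_j$ is at most $d/(j\lambda)$. Let $u$ be the monic polynomial of degree $k$ with zeros at these poles.

Let $t_{3j+2}\le\dist(z,K)\le t_{3j+1}$. In (\ref{maxp}) use (\ref{G1}) for the poles in $Z_j$ and (\ref{G2}) for all the others. This gives
\begin{equation}
|u(z)g(z)|\le3\beta\,12^k\exp(\varepsilon d/3).
\label{ug}
\end{equation}

\emph{Step 4: removal of the inner poles.} Let $S$ be the sum of the principal parts of $ur$ at its poles in $K_{t_{3j+3}}$, and put $r^*=r-S/u$. This fraction is finite at infinity and has no poles in $K_{t_{3j+3}}$. Each of its poles is a pole of $r$ of at least the same order. Hence $r^*\in\mathcal R_d$.

The function $ug+S=u(F-r^*)$ is holomorphic in the open set $\Omega=\{z:\dist(z,K)<t_{3j+1}\}$. Take a cycle $\Gamma_j$ in $\Omega\setminus K_{t_{3j+2}}$ with winding number $1$ about the points of $K_{t_{3j+2}}$ and $0$ about the points outside $\Omega$. There are only $n$ values of $j$, so these cycles can be fixed independently of $d$. For $z\in K_{t_{3j+2}}$ the Cauchy integral of $S$ over $\Gamma_j$ vanishes, and therefore
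$$
u(z)\bigl(F(z)-r^*(z)\bigr)=\frac1{2\pi i}\int_{\Gamma_j}\frac{u(w)g(w)}{w-z}\,dw .
$$
Put $t^*=t_{3j+3}/2$. On $K_{t^*}$ we have $|u|\ge(t^*)^k$, and by Step 3
$$
(12/t^*)^k\le\exp(cjk)\le\exp(\varepsilon d/3).
$$
Now (\ref{ug}) shows that $|f-r^*|=O(\beta\exp(2\varepsilon d/3))$ on $K_{t^*}$, with a constant independent of $d$. Since $t^*\ge t_{3n+3}/2$, Cauchy's estimate for the derivative gives a bound of the same form for $\|f-r^*\|_{1/2}$. This proves the first assertion. The second follows because $\rho_d\le\widehat\rho_d$, the numbers $\rho_d^{1/d}$ are bounded, and $\varepsilon,A$ are arbitrary. \qed

We can now solve Problem 3. Call $f$ \emph{nonrational} if it does not coincide on $K$ with a rational function. Then $\rho_d>0$ for all $d$. Indeed, if $\rho_d=0$, normalization of the coefficients and passage to a limit give polynomials $p,q$, not both zero, with $p=fq$ on $K$. As $K$ has no isolated points, $f=p/q$ there.

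\begin{theorem}\label{ThMain}
Let $K$ be a finite union of continua, and let $f$ be nonrational and holomorphic in a neighborhood of $K$. For each $d\ge1$ let $I_d$ be a Fekete set of $2d$ nodes, and put $\varepsilon_d=Cd^2\,\theta(I_d)$. Then
\begin{equation}
\varepsilon_d^{1/d}-\rho_d^{1/d}\to0\qquad (d\to\infty),
\label{limit}
\end{equation}
and the following assertions hold.
\begin{itemize}
\item[(a)] Some $r\in\mathcal R_d$ interpolates $f$ on $I_d$ and satisfies $|f(x)-r(x)|\le\varepsilon_d/\delta_r(x)$ on $K$. After deletion of some of its partial fractions, its uniform error on $K$ is at most $\varepsilon_d$.
\item[(b)] If $K$ is connected, the fraction in (a) can be chosen to interpolate $f$ at one more point $z_d\in K\setminus I_d$. It is then the multipoint Pad\'e approximant with the $2d+1$ nodes $I_d\cup\{z_d\}$.
\item[(c)] If $K$ lies on a line or a circle, some $r\in\mathcal R_d$ interpolates $f$ on $I_d$ and satisfies $\|f-r\|\le\varepsilon_d$.
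\end{itemize}
If $I_d$ are the Leja sets instead, then (a)--(c) remain valid. In this case (\ref{limit}) holds along a set of degrees of density one, provided $\liminf\rho_d^{1/d}>0$.
\end{theorem}

\textbf{Proof.} By Corollary \ref{CorLower}, $\varepsilon_d\ge\rho_d>0$. Assertions (a) and (c) follow from Theorem \ref{ThPoles} and Corollary \ref{CorThin} with $\theta=\theta(I_d)$.

To prove (b), take the basis and the points $a,b$ of Theorem \ref{ThError}. The residuals $e_1,e_2$ are holomorphic near $K$. Since $e_1q_2-e_2q_1=W$, their common zeros are only the nodes. Hence $\psi=e_1/e_2$ extends to a continuous map from $K$ to the sphere, with $\psi(a)=0$ and $\psi(b)=\infty$. By Lemma \ref{LAdm}, the connected set $\psi(K)$ contains an admissible point $\zeta\notin\psi(I_d)$. Write $\zeta=\psi(z_d)$. The numerator $p$ and the denominator $q$ of $r_\zeta$ satisfy $p(z_d)=f(z_d)q(z_d)$. They do not both vanish at $z_d$, because $W(z_d)\ne0$. So $r_\zeta(z_d)=f(z_d)$, and Theorem \ref{ThPoles} applies to $r_\zeta$.

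For Fekete sets, $\rho_d\le\varepsilon_d\le Cd^2(4d+2)\widehat\rho_d$ by (\ref{Fekete}). Thus (\ref{limit}) follows from Theorem \ref{ThRate}.

For Leja sets put $b_k=\log(\varepsilon_k/\rho_k)\ge0$. If $\liminf\rho_k^{1/k}>0$, Theorem \ref{ThRate} with a large $A$ gives $\log(\widehat\rho_k/\rho_k)=o(k)$. By (\ref{Leja}),
$$
\sum_{k=1}^{d-1}b_k\le O(d\log d)+\sum_{k=0}^{d-1}\log(\widehat\rho_k/\rho_k)=o(d^2).
$$
Fix $\alpha,\gamma>0$. Only $o(d)$ indices $k$ with $\gamma d\le k<d$ can satisfy $b_k>\alpha k$. As $\gamma$ is arbitrary, the set $\{k:b_k>\alpha k\}$ has density zero. A diagonal choice over $\alpha=1,1/2,1/3,\dots$ produces a set of density one along which $b_k/k\to0$. This gives (\ref{limit}) along that set. \qed

From (\ref{Hadamard}) and Theorem \ref{ThRate} we also get a formula for the best rate in terms of the values of $f$ alone.

\begin{cor}\label{CorHad}
Under the conditions of Theorem \ref{ThMain} on $K$ and $f$,
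$$
\left(\Psi_{d+1}/\Psi_d\right)^{1/d}-\rho_d^{1/d}\to0 .
$$
\end{cor}

\textbf{Remark 5.1.} Corollary \ref{CorHad} is a counterpart of Fekete's relation between maximal Vandermonde determinants and Chebyshev constants. Products of the numbers $\rho_d$ have been studied by means of Hankel operators by Prokhorov \cite{Prokhorov93,Prokhorov26}. In \cite{Prokhorov93} he proved Gonchar's conjecture: if $f$ is holomorphic in the complement of a compact subset $F$ of the sphere disjoint from $K$, then $\liminf\rho_d^{1/d}\le\exp(-2/\operatorname{cap}(K,F))$, where $\operatorname{cap}(K,F)$ is the capacity of the condenser. Under the conditions of Theorem \ref{ThMain}, the same bound holds for $\liminf\varepsilon_d^{1/d}$ with Fekete sets. So this rate is achieved by interpolation, in the sense of (a)--(c).

\begin{example}\label{ExSign}
Let $K$ consist of two disjoint real segments, with $f=0$ on one and $f=1$ on the other. Compare interpolation at $2d+1$ and at $2d$ nodes.
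\end{example}

\textbf{Solution.} Of any $2d+1$ nodes, $d+1$ lie on one segment. A fraction from $\mathcal R_d$ that takes one value $d+1$ times is constant. So every interpolant at $2d+1$ nodes has uniform error $1$, and connectedness cannot be dropped from (b). In contrast, by (c), the $2d$ nodes of a Fekete set carry interpolants that converge uniformly on $K$ at the best $d$th root rate. \qed

\section{Conclusions}

The determinant that Jacobi introduced to solve the rational interpolation problem also selects its nodes. Maximization of $|H_d|\,|V|^{1/2}$ does for rational functions with free poles much of what maximization of $|V|$ does for polynomials, and it needs no information on the singularities of $f$.

Our results have three limitations. For a general function, the uniform error is compared with the best error in the H\"older seminorm, which for a finite table costs the factor $2\sigma^{-1/2}$. For the Leja sets, the estimate controls most degrees rather than each one. Finally, the interpolants of Theorem \ref{ThMain}(a),(b) may have poles on $K$. Can the nodes always be chosen so that the multipoint Pad\'e approximants of a function holomorphic near a continuum converge uniformly at the best rate, with no deletion?

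\section{Appendix: Theorems of Koebe and Spijker}

\begin{theorem}[Koebe; see \cite{Pommerenke}]\label{ThKoebe}
Let $\varphi$ be holomorphic and injective in the disc $|w|<R$. Then its image contains the open disc of radius $R|\varphi'(0)|/4$ about $\varphi(0)$, and
$$
|\varphi(w)-\varphi(0)|\le\frac{|\varphi'(0)|\,|w|}{(1-|w|/R)^2}.
$$
\end{theorem}

We need the following standard consequence. Let $L\subset\mathbb C$ be a continuum, let $x\ne x'$ be points of $L$, and let $g_L$ be Green's function, with pole at infinity, of the unbounded component of its complement. For $z$ in this component,
\begin{equation}
2\cosh g_L(z)-2\le\frac{4\,|z-x|}{|x-x'|}.
\label{green}
\end{equation}
Indeed, let $z=z(w)=\kappa/w+O(1)$, $\kappa>0$, map the unit disc conformally onto this component together with $\infty$, so that $|w|=\exp(-g_L(z))$. The function $\varphi(w)=\kappa/(z(w)-x)$ is holomorphic and injective, with $\varphi(0)=0$ and $\varphi'(0)=1$. It omits the value $\kappa/(x'-x)$. The two assertions of Theorem \ref{ThKoebe} give $4\kappa\ge|x-x'|$ and $|z-x|\ge\kappa(1-|w|)^2/|w|$, and (\ref{green}) follows.

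\begin{theorem}[Spijker's lemma on the sphere; Wegert and Trefethen \cite{WT}]\label{ThSpijker}
A rational function of degree $d$ maps a line or a circle onto a curve of length at most $2\pi d$ on the Riemann sphere of radius $1$, that is, of length at most $\pi d$ in the metric $\chi$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{Bagby} Bagby T. \emph{On interpolation by rational functions.} Duke Math. J. 1969. V. 36, pp. 95--104

\bibitem{BSY} Baratchart L., Stahl H., Yattselev M. \emph{$n$-th root optimal rational approximants to functions with polar singular set.} 2024. arXiv:2405.16308

\bibitem{BL} Beckermann B., Labahn G. \emph{Fraction-free computation of matrix rational interpolants and matrix GCDs.} SIAM J. Matrix Anal. Appl. 2000. V. 22, pp. 114--144

\bibitem{DPW} DeVore R., Petrova G., Wojtaszczyk P. \emph{Greedy algorithms for reduced bases in Banach spaces.} Constr. Approx. 2013. V. 37, pp. 455--466

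\bibitem{GG} Gonchar A.A., Grigoryan L.D. \emph{On estimates of the norm of the holomorphic component of a meromorphic function.} Mat. Sb. 1976. V. 99, pp. 634--638

\bibitem{GL} Gonchar A.A., L\'opez Lagomasino G. \emph{On Markov's theorem for multipoint Pad\'e approximants.} Mat. Sb. 1978. V. 105, pp. 512--524

\bibitem{GR} Gonchar A.A., Rakhmanov E.A. \emph{Equilibrium distributions and degree of rational approximation of analytic functions.} Mat. Sb. 1987. V. 134, pp. 306--352

\bibitem{GT} Goreinov S.A., Tyrtyshnikov E.E. \emph{The maximal-volume concept in approximation by low-rank matrices.} Contemp. Math. 2001. V. 280, pp. 47--51

\bibitem{Jacobi} Jacobi C.G.J. \emph{\"Uber die Darstellung einer Reihe gegebner Werthe durch eine gebrochne rationale Function.} J. reine angew. Math. 1846. V. 30, pp. 127--156

\bibitem{Leja} Leja F. \emph{Sur certaines suites li\'ees aux ensembles plans et leur application \`a la repr\'esentation conforme.} Ann. Polon. Math. 1957. V. 4, pp. 8--13

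\bibitem{Levin} Levin A.L. \emph{The distribution of poles of rational functions of best approximation and related questions.} Mat. Sb. 1969. V. 80, pp. 281--289

\bibitem{AAA} Nakatsukasa Y., S\`ete O., Trefethen L.N. \emph{The AAA algorithm for rational approximation.} SIAM J. Sci. Comput. 2018. V. 40, pp. A1494--A1522

\bibitem{NT} Nakatsukasa Y., Trefethen L.N. \emph{An algorithm for real and complex rational minimax approximation.} 2019. arXiv:1908.06001

\bibitem{Okada} Okada S. \emph{Applications of minor summation formulas to rectangular-shaped representations of classical groups.} J. Algebra. 1998. V. 205, pp. 337--367

\bibitem{Pommerenke} Pommerenke Ch. Univalent Functions. G\"ottingen. Vandenhoeck \& Ruprecht, 1975

\bibitem{Prokhorov93} Prokhorov V.A. \emph{Rational approximation of analytic functions.} Mat. Sb. 1993. V. 184 (2), pp. 3--32

\bibitem{Prokhorov26} Prokhorov V.A. \emph{Hadamard-type asymptotics for products of best rational approximation errors.} 2026. arXiv:2604.03854

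\bibitem{Rakhmanov} Rakhmanov E.A. \emph{Gonchar--Stahl's $\rho^2$-theorem and associated directions in the theory of rational approximation of analytic functions.} 2015. arXiv:1503.06620

\bibitem{Celis} Salazar Celis O. \emph{Numerical continued fraction interpolation.} Ukrainian Math. J. 2024. V. 76

\bibitem{UB} Uteshev A.Yu., Baravy I. \emph{Solution of interpolation problems via the Hankel polynomial construction.} 2016. arXiv:1603.08752

\bibitem{Walsh} Walsh J.L. Interpolation and Approximation by Rational Functions in the Complex Domain. 5th ed. Providence. AMS, 1969

\bibitem{WT} Wegert E., Trefethen L.N. \emph{From the Buffon needle problem to the Kreiss matrix theorem.} Amer. Math. Monthly. 1994. V. 101, pp. 132--139

\bibitem{Zhang} Zhang L.-H., Yang L., Yang W.H., Zhang Y.-N. \emph{A convex dual problem for the rational minimax approximation and Lawson's iteration.} 2023. arXiv:2308.06991

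\end{thebibliography}
\end{document}
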